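\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}: }
\newcommand{\qed}{\hfill\emph{Q.E.D.}\medskip}
\begin{document}

\title{Minimax Exponents for Two-Step Kernel Estimation\\ with Absolutely Regular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kernel averages of a smooth nonlinear function of a nonparametric first step, for stationary data with $\beta$-mixing coefficients $O(j^{-b})$, $b>1$. The first step is the regression of a bounded variable on $p$ covariates in a cube. This regression and the positive covariate density have H\"older smoothness $s$. We obtain rates that are uniform over finite-dimensional classes. Their exponent is minimax when the second step has lower dimension and smoothness at least $2s$. The exponent changes form at $b=2$. For averages without smoothing, the threshold for root-$n$ estimation is $p/s=4$ if $b\geq2$, as with independent data, but it falls to $p/s=(14b-4)/(3b)$ if $1<b<2$. Under further smoothness and moment conditions on the loss distribution, we also find the minimax exponent for Expected Shortfall processes with an unknown conditional Value-at-Risk.

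\begin{description}
\item[Keywords:] Two-step estimation; Higher-order bias correction; Mixing; Minimax rates; Expected Shortfall.
\item[\emph{JEL classification:}] C14; C22.
\end{description}
\end{abstract}

\section{Introduction}

A main purpose of uniform rates for kernel estimators is to justify two-step procedures; see Newey (1994), Andrews (1995) and Hansen (2008). Escanciano (2020) pursues this goal under the mixing condition of Doukhan, Massart and Rio (1995), with no assumption on joint densities. For bounded variables, his condition is $\beta_j=O(j^{-b})$ with $b>1$. His application is the Expected Shortfall given an index, with a threshold function that is meant to be replaced by an estimated conditional Value-at-Risk. This raises a question. How well can such a two-step quantity be estimated, by any method, when only this mixing condition is available?

For independent data the answer is well understood. Smooth integral functionals of an $s$-smooth function of $p$ variables can be estimated at the root-$n$ rate when $p/s<4$, and the optimal rate beyond this threshold is $n^{-4s/(4s+p)}$. See Bickel and Ritov (1988), Birg\'e and Massart (1995), Kerkyacharian and Picard (1996), and Robins, Li, Tchetgen and van der Vaart (2008). Kennedy, Balakrishnan, Robins and Wasserman (2024) give the analogue when the second step is itself a kernel regression. Zhang, Liu and Zhang (2026) extend higher-order corrections to general treatment models. For dependent data, K\"allberg, Leonenko and Seleznjev (2014) study quadratic functionals under $m$-dependence, and Deb and Mukherjee (2024) bound empirical processes under polynomial mixing. We know of no earlier minimax result for nonlinear functionals in which the mixing rate matters.

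Since $b>1$ gives the central limit theorem and its uniform versions, one might expect it to preserve the threshold $p/s=4$. We show that the threshold is preserved if and only if $b\geq2$. For $1<b<2$ it moves, and two new rate regimes appear beyond it.

The reason is as follows. Second-order information comes from pairs of distant dates at which the covariates visit the same small cell. A mixing process can carry all the fine structure of the first step on rare, long visits. It can then hide the informative pairs among uninformative ones, by concentrating other long visits on a small unknown set of cells. Our estimator has two devices against this. It deletes long visits from one factor of the quadratic correction. It also discards cells where long visits are likely, which it detects through a shortage of short visits, even if no long visit to the cell has been observed.

These two devices, their analysis and the matching lower bound are the new ingredients. The Taylor expansion around a pilot and the multiresolution truncation come from the papers on independent data cited above. The weighted covariance bound is in the spirit of Viennet (1997). Chains with long holding times were used as counterexamples by Doukhan, Massart and Rio (1994). We do not use the rate stated in Escanciano (2020), which omits a logarithmic factor that is needed even for independent data (Bickel and Rosenblatt, 1973).

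We use the following notation. The H\"older norm of order $s$ is $\|\cdot\|_{\infty,s}$, and $C^s_M(\mathcal S)$ is its ball of radius $M$ on $\mathcal S$. The default domain for functions and integrals is $[0,1]^p$, with Lebesgue measure, and $|S|$ is the volume of $S$. We write $x\lesssim y$ for $x\leq Cy$, where $C$ depends only on the constants in the assumptions, and $x\asymp y$ when the reverse also holds. Upper bounds are uniform over the laws that satisfy the assumptions. The estimators may depend on the constants in those assumptions.

\section{Uniform Rate Results}

We observe $Z_t=(Y_t,X_t)$, $t=1,\dots,n$, with $X_t\in[0,1]^p$. The coefficient $\beta_j$ is the total variation distance between the joint law of $(Z_t)_{t\leq0}$ and $(Z_t)_{t\geq j}$ and the product of their laws.

Let $\Upsilon$ be a class of functions $\varphi$ of $Z_t$, with values in a fixed Euclidean space. Let $\mathcal W$ be a class of functions $W:[0,1]^p\to\R^d$, and let $f_W$ be the density of $W(X_t)$. The first step is $g_\varphi(x):=\E[\varphi(Z_t)|X_t=x]$. For a known real function $\Phi$ and $\psi=(\varphi,W)\in\Psi:=\Upsilon\times\mathcal W$, the targets are
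\[
m_\psi(w):=\E[\Phi(g_\varphi(X_t))\,|\,W(X_t)=w],\qquad T_\psi(w):=m_\psi(w)f_W(w).
\]
When $\Phi$ is the identity, these are the targets of Escanciano (2020). We allow $d=0$, in which case both equal
\[
\vartheta:=\E[\Phi(g_\varphi(X_t))],
\]
and conditions on $W$, $w$ and the second-step smoothness $r$ are void.

\begin{assumption}\label{dgp}
The process $\{Z_t\}$ is strictly stationary, and $\beta_j\leq Mj^{-b}$ for all $j\geq1$, where $b>1$.
\end{assumption}

\begin{assumption}\label{design}
$X_t$ has an unknown density $f\in C^s_M$, $s>0$, with $f\geq1/M$.
\end{assumption}

\begin{assumption}\label{first}
$\Phi$ is infinitely differentiable. For $\varphi\in\Upsilon$, we have $|\varphi|\leq M$ and the coordinates of $g_\varphi$ lie in $C^s_M$. The sup norm covering numbers of $\Upsilon$ and $\mathcal W$ at radius $\eps<1$ are at most $M\eps^{-M}$.
\end{assumption}

\begin{assumption}\label{second}
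For $\psi\in\Psi$, we have $f_W\leq M$ and $T_\psi\in C^r_M(\mathcal O)$, $r>0$, where $\mathcal O\subset\R^d$ is open and convex. The set $\mathcal S$ is a fixed compact subset of $\mathcal O$.
\end{assumption}

Nothing is assumed about the joint law of $(X_0,X_t)$ beyond mixing. Put
\[
\zeta:=\Big(\frac2b-1\Big)_+,\qquad e:=\frac ps-4-\frac{2d}r,\qquad
\varrho:=\begin{cases}
0,& e\leq-2\zeta/3,\\
(3e+2\zeta)/10,& -2\zeta/3\leq e\leq\zeta,\\
(e+\zeta)/4,& e\geq\zeta.
\end{cases}
\]
Our rate is
\begin{equation}\label{rate}
d_n:=n^{-1/\kappa},\qquad \kappa:=2+\frac dr\Big(1+\frac1b\Big)+\varrho .
\end{equation}

\begin{theorem}\label{upper}
Under Assumptions \ref{dgp}--\ref{second}, there are estimators $\widehat T_\psi$ and a constant $C$ such that
\[
\sup_{\psi\in\Psi}\sup_{w\in\mathcal S}|\widehat T_\psi(w)-T_\psi(w)|=O_\Pp\big(d_n(\log n)^C\big).
\]
\end{theorem}

\begin{corollary}\label{ratio}
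If, in addition, $f_W\in C^r_M(\mathcal O)$ and $f_W\geq1/M$ on $\mathcal S$ for all $W\in\mathcal W$, the same uniform rate is attainable for $m_\psi$.
\end{corollary}

The exponent cannot be improved, even at a single point and with a known covariate density.

\begin{theorem}\label{lower}
Let $0\leq d<p$, $\varphi(Z_t)=Y_t\in\{-1,1\}$, $\Phi(v)=v^2$, $W(x)=(x_1,\dots,x_d)$, $\mathcal O=(0,1)^d$ and $w_0=(1/2,\dots,1/2)$. If $d\geq1$, assume $r\geq s$ when $\varrho=0$, and $r\geq2s$ when $\varrho>0$. For $M$ large enough there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat T}\ \sup_{\Pp}\ \Pp\big(|\widehat T-T_\psi(w_0)|\geq c\,d_n\big)\geq\frac14 .
\]
The supremum is over the laws that satisfy Assumptions \ref{dgp}--\ref{second} with $f\equiv1$.
\end{theorem}

Dependence enters (\ref{rate}) twice. The term $d/(rb)$ is a first-order effect: a window of probability $h^d$ can be visited in spells of length $h^{-d/b}$. If $b\geq2$ this is the only effect. As $b\to\infty$, $\kappa$ tends to $\max\{2+d/r,\,1+d/(2r)+p/(4s)\}$, which has the form found by Kennedy et al.\ (2024). The second effect, measured by $\zeta$, is present even when $d=0$.

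\begin{theorem}\label{rootn}
Let $d=0$, fix $\varphi$, and let Assumptions \ref{dgp}--\ref{first} hold. Set
\[
\gamma_b:=\min\Big\{4,\ \frac{14b-4}{3b}\Big\}.
\]
(i) If $p/s<\gamma_b$, there is an estimator with
\[
\sqrt n(\widehat\vartheta-\vartheta)=\frac1{\sqrt n}\sum_{t=1}^n\xi_t+o_\Pp(1)\ \to_d\ N\Big(0,\sum_{t\in\mathbb Z}\E[\xi_0\xi_t]\Big),
\]
where $\xi_t:=\Phi(g_\varphi(X_t))-\vartheta+\nabla\Phi(g_\varphi(X_t))^\top\{\varphi(Z_t)-g_\varphi(X_t)\}$.

\noindent(ii) If $p/s>\gamma_b$, then for the functional of Theorem \ref{lower} and large $M$ the minimax rate is polynomially slower than $n^{-1/2}$.
\end{theorem}

For example, take $p/s=4$ and $b=4/3$. The minimax exponent for $\int g_\varphi^2$ is then $10/21$, although every bounded sample mean converges at the root-$n$ rate. On the boundary $p/s=\gamma_b$, we obtain the root-$n$ rate only up to logarithms.

\section{Application to Expected Shortfall Processes with Unknown Value-at-Risk}

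Kernel estimators of Expected Shortfall given all covariates are studied by Scaillet (2005) and Cai and Wang (2008). For independent data, Kallus and Oprescu (2023) give estimators whose error is quadratic in that of an estimated quantile. Here we take the process of Escanciano (2020), with the threshold set at the unknown conditional Value-at-Risk.

Let $Y_t\in\R^q$ be returns, and let $L_{a,t}:=-a^\top Y_t$ be the loss of a portfolio $a$ in a subset $\mathcal A$ of the unit sphere. Fix $\alpha\in(0,1)$ and define $c_a(x)$ by $\Pp(L_{a,t}>c_a(x)|X_t=x)=\alpha$. For $\theta$ in a bounded set $\mathcal B\subset\R^p$, let $f_\theta$ be the density of $\theta^\top X_t$ and
\[
CES_{a,\theta}(w):=\E[L_{a,t}\,|\,L_{a,t}>c_a(X_t),\ \theta^\top X_t=w].
\]
Write $G_a(y,x):=\E[(L_{a,t}-y)_+|X_t=x]$.

\begin{assumption}\label{es}
There are constants $M_1,M_2,\dots$ such that, for all $a$, $\theta$, $x$, $y$ and $i\geq1$:
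(i) $\E[|Y_t|^i|X_t=x]\leq M_i$ and $\|G_a(y,\cdot)\|_{\infty,s}\leq M(1+|y|)$;
(ii) within distance $1/M$ of $c_a(x)$, the law of $L_{a,t}$ given $X_t=x$ has a density between $1/M$ and $M$, with $i$-th derivative bounded by $M_i$;
(iii) $f_\theta$ and $CES_{a,\theta}$ lie in $C^r_M(\mathcal O)$ for an open interval $\mathcal O$, $f_\theta\leq M$ everywhere, and $f_\theta\geq1/M$ on a compact set $\mathcal S\subset\mathcal O$.
\end{assumption}

\begin{theorem}\label{ES}
Let $d_n$ be given by (\ref{rate}) with $d=1$. Under Assumptions \ref{dgp}, \ref{design} and \ref{es}, for every $\epsilon>0$ there is an estimator with
\[
\sup_{a\in\mathcal A}\sup_{\theta\in\mathcal B}\sup_{w\in\mathcal S}|\widehat{CES}_{a,\theta}(w)-CES_{a,\theta}(w)|=O_\Pp(n^\epsilon d_n).
\]
Conversely, let $p\geq2$, $q=1$, $\mathcal A=\{1\}$, $\mathcal B=\{(1,0,\dots,0)^\top\}$ and $\mathcal O=(0,1)$. Let $r$ satisfy the condition in Theorem \ref{lower}, and let the constants be large enough. Then the lower bound of that theorem holds for $CES_{a,\theta}(1/2)$ in this model.
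\end{theorem}

Thus, for $r\geq2s$ and $p\geq2$, the exponent $r/(2r+1+1/b)$ is attainable exactly when $p/s\leq4+2/r-2\zeta/3$. For comparison, the entropy condition on the thresholds in Escanciano (2020) requires $p/s<1$ for a H\"older ball.

\section{Proofs}

Write $\gamma:=p/s$. In the upper bounds we may assume $\gamma\geq3$. Indeed, if $\gamma<3$, lowering $s$ to $p/3$ leaves $\varrho=0$ and $\gamma<\gamma_b$. Throughout, $n$ is large.

We use the coupling lemma of Berbee (1979) in the following form. Any $J$ stretches of the process, separated by gaps of length at least $\ell$, can be replaced by independent stretches with the same laws, outside an event of probability at most $J\beta_\ell$.

Set $\beta_0=1$. For $t\geq0$, take the total variation measure of the difference between the law of $(Z_0,Z_t)$ and the product of its marginals. Let $B_t$ be the sum of the densities of its two $X$-marginals, and let $B:=\sum_{t\geq0}B_t$. Then $B_t\leq4M$ and $\int B_t\leq4\beta_t$. Summing these bounds over $t$ gives, for $0\leq\chi\leq1$ and $\lambda\geq1$,
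\begin{equation}\label{B}
\int\chi B\lesssim\Big(\int\chi\Big)^{1-1/b},\qquad
\sum_{t\geq\lfloor\lambda/4\rfloor}\int\chi B_t\lesssim\|\chi\|_\infty\lambda^{1-b}.
\end{equation}

\begin{lemma}\label{block}
Partition the cube into cells of volume $v$, and write $x\sim x'$ if $x$ and $x'$ share a cell. In a block $Z_1,\dots,Z_\ell$, let $U(t):=\#\{t'\leq\ell:X_{t'}\sim X_t\}$. For $\lambda\geq1$ and $\chi\geq0$, set
\[
\Gamma_\lambda(\chi):=\ell v\int\chi+\sum_{t\geq\lfloor\lambda/4\rfloor}\int\chi B_t .
\]
(i) If $V_t$ is a bounded function of $Z_t$, then $\mathrm{Var}\big(\sum_{t\leq\ell}V_tG(X_t)\big)\lesssim\ell\int G^2B$.

\noindent(ii) $\lambda\,\E\sum_{t\leq\ell}\chi(X_t)1(U(t)\geq\lambda)\lesssim\ell\,\Gamma_\lambda(\chi)$.

\noindent(iii) If $G\geq0$ is a random function independent of the block, then
\[
\E\Big(\sum_{t\leq\ell}G(X_t)1(U(t)\geq\lambda)\Big)^2\lesssim\ell^2\,\E\Big(\int G\Big)^2+\ell\,\Gamma_\lambda(\E G^2).
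\]
\end{lemma}

\pf{Lemma \ref{block}}
Part (i) follows from $2|G(x)G(x')|\leq G(x)^2+G(x')^2$.

Put $t_0=\lfloor\lambda/4\rfloor$. At most $\lambda/2$ dates $t'$ satisfy $|t'-t|<t_0$. Hence
\[
\lambda1(U(t)\geq\lambda)\leq2\,\#\{t':|t'-t|\geq t_0,\ X_{t'}\sim X_t\}.
\]
Also $\E[\chi(X_t)1(X_{t'}\sim X_t)]\leq M^2v\int\chi+\int\chi B_{|t-t'|}$. This proves (ii).

For (iii), expand the square. If $|t-t'|\geq t_0$, drop the indicators and bound the term by $M^2\E(\int G)^2+\int(\E G^2)B_{|t-t'|}$. The other terms add up to at most $\lambda\E\sum_tG(X_t)^21(U(t)\geq\lambda)$, to which (ii) applies. \qed

We now set up the estimator. Let
\[
c_0:=\frac{1-1/b}{2\gamma+3},\qquad\bar k:=\lceil\gamma+2\rceil,\qquad\ell:=\lceil n^{1/2-c_0}\rceil .
\]
Cut the sample into blocks of length $\ell$ and keep every second block. Since $(n/\ell)\beta_\ell\to0$, we may treat the kept blocks as independent. Divide them into folds $0,1,\dots,\bar k+1$, each with $J\asymp n/\ell$ blocks.

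Let $V_t:=(1,\varphi(Z_t))$ and $u:=(f,g_\varphi f)$. Let $\Pi_j$ be the $L_2$ projection onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. With $\sigma(j):=2^{-sj}$ we have $\|u-\Pi_ju\|_\infty\lesssim\sigma(j)$. Let $j_0$ be the first level with $\sigma_0:=\sigma(j_0)\leq n^{-1/(2\gamma+3)}$.

The pilot $\widehat u(x)$ is the mean of $V_t\Pi_{j_0}(x,X_t)$ over fold $0$, and $\widehat f$ is its first coordinate. Apply Lemma \ref{block}(i) to a local orthonormal basis and sum over the cubes. For each coordinate this gives
\[
\E\|\widehat u-\Pi_{j_0}u\|_\infty^2\lesssim\sigma_0^{-2\gamma}/n\lesssim\sigma_0^3 .
\]
So each coordinate of $\Delta:=u-\widehat u$ is bounded by $C\sigma_0$, outside an event of probability $O(\sigma_0)$. We condition on a pilot for which all coordinates satisfy this bound.

Put $D_{j_0}:=\Pi_{j_0}$ and $D_j:=\Pi_j-\Pi_{j-1}$ for $j>j_0$. A \emph{$j$-cell} is a dyadic cube of side $2^{1-j}$. Its volume is $v(j)\asymp\sigma(j)^\gamma$, and $A_j$ denotes averaging over $j$-cells. The kernel $D_j(x,x')$ is bounded by $C/v(j)$ and vanishes unless $x$ and $x'$ share a $j$-cell. We have
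\[
\Delta=\sum_{j\geq j_0}D_j\Delta,\qquad\|D_j\Delta\|_\infty\leq C_0\sigma(j).
\]
On any other fold, let $\widehat{D_j\Delta}(x)$ be the mean of $V_tD_j(x,X_t)$, minus $D_j\widehat u(x)$. It is unbiased, and its absolute value has expectation at most $C$.

Let $H\in(0,1]$. A \emph{weight} is a known function $\omega$, possibly depending on the pilot, with $|\omega|\lesssim H^{-1}1_S$ for a set with $|S|\lesssim H$. Put
\[
\lambda_0:=H^{-1/b},\qquad N:=n/\lambda_0 .
\]
Since $(D_jG)^2\lesssim A_j(G^2)$, Lemma \ref{block}(i) and (\ref{B}) give two bounds, coordinate by coordinate. First, if $G$ is independent of the fold and $\E G(x)^2\leq\bar G\chi(x)$ with $0\leq\chi\leq1$, then
\begin{equation}\label{lin}
\E\Big(\int\omega G\,(\widehat{D_j\Delta}-D_j\Delta)\Big)^2\lesssim\frac{\bar G}{NH}\Big(\frac1H\int_S\chi\Big)^{1-1/b}.
\end{equation}
Second,
\begin{equation}\label{pt}
\int|\omega|\,\mathrm{Var}\big(\widehat{D_j\Delta}\big)\lesssim\frac1{Nv(j)} .
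\end{equation}

The next lemma is the core of the upper bounds.

\begin{lemma}\label{multi}
Let $\eps\in(0,1)$ and $\tau:=\min\{1,\max\{\sigma_0,(N\eps^{\gamma/2})^{-1/2}\}\}$. Suppose that
\begin{equation}\label{cond}
NH\eps^2\geq n^{-c_0},\qquad
N^2H\eps^{2+\gamma/2}\geq\max\{1,\tau\eps^{-\zeta/2}\},\qquad
N^3H\eps^{(10+2\gamma)/3}\geq1 .
\end{equation}
There is an event $\mathcal E$ of probability at least $1-1/n$ with the following property. For any $2\leq k\leq\bar k$, any weight $\omega$ and any coordinates $\Delta^1,\dots,\Delta^k$ of $\Delta$, the integral $\Lambda:=\int\omega\Delta^1\cdots\Delta^k$ has an estimator with
\[
\E\big[|\widehat\Lambda-\Lambda|1_{\mathcal E}\big]\lesssim\eps(\log n)^{k+2}.
\]
\end{lemma}

\pf{Lemma \ref{multi}}
The first condition in (\ref{cond}) gives $\eps\geq n^{-(1+c_0)/2}$. By the choice of $c_0$,
\begin{equation}\label{slack}
\sigma_0^{\gamma+3}\leq\eps,\qquad\frac1J\lesssim\eps,\qquad\sigma_0n^{c_0}\leq1,\qquad\frac{\sigma_0^{1-1/b}}{NH}\leq\eps^2 .
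\end{equation}
Expand each factor of $\Lambda$ over levels. Drop the terms with $\prod_i\sigma(j_i)\leq\eps$, whose total is $O(\eps(\log n)^k)$. There remain $O((\log n)^k)$ terms.

Fix one of them and order its factors so that $j_1\geq\dots\geq j_k$. Write $\sigma_i=\sigma(j_i)$, $v_i=v(j_i)$ and $\Delta_i=D_{j_i}\Delta^i$. Let $\widehat\Delta_i$ be the estimator of $\Delta_i$ from fold $i$, and put $R:=\sigma_1/\eps$. It suffices to estimate $\int\omega\prod_i\Delta_i$ with mean absolute error $O(\eps(\log n)^2)$.

\smallskip\noindent\emph{Step 1: terms for which clipping is enough.}
For $i\geq2$, let $\delta_i:=R/(Nv_i)$, and let $\widetilde\Delta_i$ be $\widehat\Delta_i$ clipped at $\pm(C_0\sigma_i+\delta_i)$. Then
\[
|\widetilde\Delta_i-\widehat\Delta_i|\leq(\widehat\Delta_i-\Delta_i)^2/\delta_i,\qquad
\widetilde\Delta_i^2\lesssim\sigma_i^2+\delta_i|\widehat\Delta_i|.
\]
With (\ref{pt}), this gives
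\[
\int|\omega|\,\E|\widetilde\Delta_i-\widehat\Delta_i|\lesssim1/R,\qquad\E|\widetilde\Delta_i|\lesssim1,\qquad\E\widetilde\Delta_i^2\lesssim\sigma_i^2+\delta_i .
\]
Consider the estimator $\int\omega\widehat\Delta_1\prod_{i\geq2}\widetilde\Delta_i$. Replace $\widehat\Delta_1$ by $\Delta_1$. Then, for $i=2,\dots,k$ in turn, replace $\widetilde\Delta_i$ by $\widehat\Delta_i$, and $\widehat\Delta_i$ by $\Delta_i$. Each removal of a clip costs $O(\sigma_1/R)=O(\eps)$ in mean. By (\ref{lin}) and $\sigma_1\leq\sigma_i$, every other replacement has mean square at most
\[
\frac C{NH}\prod_{i\geq2}(\sigma_i^2+\delta_i).
\]

Expand this product. Let $I\subset\{2,\dots,k\}$ be the set of indices where $\delta_i$ is chosen, and let $l:=\#I+1$. Put $P_1:=\prod_{i\in I}\sigma_i$ and $P_2:=\prod_{i\geq2,\,i\notin I}\sigma_i$. The corresponding term has order
\[
E_I:=\frac{P_2^2R^{l-1}}{N^lHP_1^\gamma}.
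\]
If $l=1$, then $E_I\leq\sigma_0^2/(NH)\leq\eps^2$. If $l\geq2$, use $\sigma_1^{l-1}\leq P_1$ and $P_1^{l/(l-1)}\geq\sigma_1P_1\geq\eps/P_2$ to get
\[
\frac{E_I}{\eps^2}\leq\frac{P_2^{2+(\gamma-1)(l-1)/l}}{N^lH\,\eps^{l\kappa_l}},\qquad
\kappa_l:=1+\frac1{l^2}+\frac{\gamma(l-1)}{l^2}.
\]
There are three cases.
\begin{itemize}
\item If $l\geq3$, then $\kappa_l\leq(10+2\gamma)/9$ and $N^lH\geq(N^3H)^{l/3}$. So $E_I\leq\eps^2$ by (\ref{cond}).
\item If $l=2<k$, then $P_2^{(\gamma+3)/2}\leq\eps^{1/2}$ by (\ref{slack}), and $2\kappa_2=(5+\gamma)/2$. So $E_I\leq\eps^2$ by (\ref{cond}).
\item If $l=k=2$, then $E_I\asymp\delta_2/(NH)$. This is $O(\eps^2)$ when $\delta_2\leq n^{-c_0}$.
\end{itemize}

It remains to treat $k=2$ when $Nv_2<Rn^{c_0}$. From now on, cells are $j_2$-cells, $v:=v_2$, and $U_Q$ is the number of visits of a block to the cell $Q$. Define
\[
z:=\frac{\ell v}{\lambda_0},\qquad\lambda_*:=\lambda_0R\sigma_2,\qquad\lambda_1:=\lambda_0\max\{R^{1/b},zR\}.
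\]
Since $\sigma_1\sigma_2>\eps$, we have $\sigma_2\geq\eps^{1/2}$, $1/R\leq\sigma_0$ and $\lambda_*\geq\lambda_0$. By (\ref{slack}),
\begin{equation}\label{small}
R/J\lesssim\sigma_0,\qquad z\asymp Nv/J\lesssim1,\qquad\lambda_1\lesssim\lambda_0R .
\end{equation}

\smallskip\noindent\emph{Step 2: discarding cells.}
Put $y:=\lambda_*/\tau$ and
\[
\mu_Q:=\frac{\E[U_Q\min(1,U_Q/y)]}{\ell v}\leq M .
\]
If $\tau=1$, keep all cells. Otherwise compute, from fold $\bar k+1$,
\[
\widehat\mu_Q:=\frac1v\int_Q\widehat f-\frac1{J\ell v}\sum_{\text{blocks}}U_Q(1-U_Q/y)_+ .
\]
Its bias is $v^{-1}\int_Q(\widehat f-f)=O(\tau)$. The summands lie in $[0,y]$ and have second moment at most $y\ell v\mu_Q$. Moreover,
\[
\frac y{nv}=\frac{R\sigma_2}{\tau Nv}\lesssim\frac{\sigma_2^{2-\gamma}}{\tau N\eps}\leq\frac1{\tau N\eps^{\gamma/2}}\leq\tau .
\]
There are polynomially many cells. By Bernstein's inequality, there is an event $\mathcal E$ of probability at least $1-1/n$ on which
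\[
|\widehat\mu_Q-\mu_Q|\leq\mu_Q/2+C_1\tau\log n
\]
for all cells and all pairs of levels under consideration, with $C_1\geq1$. Keep $Q$ if $\widehat\mu_Q\leq3C_1\tau\log n$, and condition on an outcome of this fold in $\mathcal E$.

Kept cells have $\mu_Q\lesssim\tau\log n$. Hence, for $\lambda\geq1$,
\begin{equation}\label{kept}
\E[U_Q1(U_Q\geq\lambda)]\lesssim\ell v\,(\tau+\lambda_*/\lambda)\log n .
\end{equation}
Discarded cells have $\mu_Q\geq\tau$. Lemma \ref{block}(i) gives $\mu_Q\lesssim(A_{j_2}B+\ell v)/y$ on $Q$. By (\ref{B}), the integral of $|\omega|$ over the discarded cells is therefore at most
\[
C(\lambda_0+\ell v)/(y\tau)\lesssim1/(R\sigma_2).
\]
Let $\omega'$ be the restriction of $\omega$ to the kept cells. Replacing $\omega$ by $\omega'$ changes the target by $O(\sigma_1/R)=O(\eps)$.

\smallskip\noindent\emph{Step 3: deleting long visits.}
Redefine $\widetilde\Delta_2$ as $\widehat\Delta_2$ with $V_t$ set to zero whenever $U(t)>\lambda_1$ in the block containing $t$. Our estimator is $\int\omega'\widehat\Delta_1\widetilde\Delta_2$. Lemma \ref{block}(ii), with $\chi=A_{j_2}1_S$, gives
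\begin{equation}\label{thin}
\frac1H\int_S\E|\widetilde\Delta_2-\widehat\Delta_2|\lesssim\frac{\ell v}{\lambda_1}+\frac{\lambda_1^{-b}}H\lesssim\frac1R .
\end{equation}
The difference between the estimator and $\int\omega'\Delta_1\Delta_2$ is
\begin{align*}
&\int\omega'\Delta_1(\widetilde\Delta_2-\widehat\Delta_2)+\int\omega'\Delta_1(\widehat\Delta_2-\Delta_2)\\
&\quad+\int\omega'(\widehat\Delta_1-\Delta_1)\E\widetilde\Delta_2+\int\omega'(\widehat\Delta_1-\Delta_1)(\widetilde\Delta_2-\E\widetilde\Delta_2).
\end{align*}
The first term is $O(\eps)$ in mean by (\ref{thin}). So is the second, by (\ref{lin}) and (\ref{slack}). For the third, $|\E\widetilde\Delta_2|\lesssim1$ and
\[
H^{-1}\int_S|\E\widetilde\Delta_2|\lesssim\sigma_2+1/R\lesssim\sigma_0 .
\]
By (\ref{lin}), its mean square is $O(\sigma_0^{1-1/b}/(NH))=O(\eps^2)$.

\smallskip\noindent\emph{Step 4: the doubly centered term.}
The fourth term is an average of $J^2$ uncorrelated variables, one for each pair of blocks. Double centering does not increase second moments. So its mean square is at most $C\,\E\Xi^2/(JH\ell^2v)^2$, where
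\[
\Xi:=\sum_{Q\text{ kept}}\Big(\sum_{t\leq\ell}\chi(X_t)1_Q(X_t)\Big)U'_Q1(U'_Q\leq\lambda_1),\qquad\chi:=A_{j_1}1_S,
\]
and primes refer to an independent block.

Split the sum according to which block has the smaller count in $Q$, and according to the power of two $\lambda\leq\lambda_1$ for which this count lies in $[\lambda,2\lambda)$. There are $O(\log n)$ pieces. Each is bounded by a sum $\sum_tG(X_t)1(U(t)\geq\lambda)$ over the block with the larger count. Here $G$ depends only on the other block. It vanishes on discarded cells, and for $x$ in a kept cell $Q$ it is
\[
\chi(x)U'_Q1(\lambda\leq U'_Q<2\lambda)\qquad\text{or}\qquad1(\lambda\leq U_Q<2\lambda)\sum_t\chi(X_t)1_Q(X_t).
\]
In both cases $G\leq2\lambda$. By (\ref{kept}),
\[
\E G^2\lesssim\lambda\ell v\min\{\chi',\,(\tau+\lambda_*/\lambda)\log n\},
\]
where $\chi'$ is $\chi$ or $A_{j_2}\chi$, so that $\chi'\leq1$ and $\int\chi'\lesssim H$. Also, $v^{-1}\int G$ is at most a block sum of $A_{j_2}\chi$ or of $\chi$. Lemma \ref{block}(i) then gives
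\[
\E\Big(\int G\Big)^2\lesssim v^2(\ell^2H^2+\ell H\lambda_0).
\]
By Lemma \ref{block}(iii) and (\ref{B}), the second moment of a piece, divided by $(JH\ell^2v)^2$, is at most a constant times
\begin{equation}\label{three}
\frac1{J^2}+\frac{\lambda_0+\lambda}{JnH}+\frac{\lambda\min\{H\lambda_0,\ (\tau+\lambda_*/\lambda)\lambda^{1-b}\log n\}}{n^2H^2v}.
\end{equation}

The first term is $O(\eps^2)$. The second is $O(R/(JNH))=O(\eps^2)$, by (\ref{small}) and (\ref{slack}). In the third, use the first entry of the minimum when $\lambda\leq\lambda_*$, and the second entry otherwise. We have $\lambda_0^{1-b}=H\lambda_0$ and $(\lambda_1/\lambda_0)^{(2-b)_+}\leq R^\zeta+zR$. So the third term is at most
\[
C\log n\ \frac{R\sigma_2+\tau R^\zeta+zR}{N^2Hv}.
\]
Here $zR/(N^2Hv)\asymp R/(JNH)=O(\eps^2)$. Finally, put $\rho:=\sigma_2/\eps^{1/2}\geq1$. Then $R\sigma_2\leq\rho^2$, $R\leq\rho\eps^{-1/2}$ and $v\asymp\rho^\gamma\eps^{\gamma/2}$. Since $\gamma\geq3$, condition (\ref{cond}) gives
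\[
\frac{R\sigma_2+\tau R^\zeta}{N^2Hv}\lesssim\frac{1+\tau\eps^{-\zeta/2}}{N^2H\eps^{\gamma/2}}\leq2\eps^2 .
\]
Thus (\ref{three}) is $O(\eps^2\log n)$. Minkowski's inequality over the pieces completes the proof. \qed

\pf{Theorem \ref{upper}}
Take $\eps=d_n$, $\eta=d/r$ and $H=\eps^\eta$. We first check (\ref{cond}). Since $N=\eps^{-(2+\eta+\varrho)}$ and $\gamma=4+2\eta+e$,
\begin{equation}\label{arith}
\begin{aligned}
NH\eps^2&=\eps^{-\varrho},& N\eps^{\gamma/2}&=\eps^{e/2-\varrho},\\
N^2H\eps^{2+\gamma/2}&=\eps^{e/2-2\varrho},\qquad& N^3H\eps^{(10+2\gamma)/3}&=\eps^{2e/3-3\varrho-2\eta/3}.
\end{aligned}
\end{equation}
As $\varrho\geq e_+/4$, it only remains to show that $\tau\leq\eps^{e'}$, where $e':=(e+\zeta)/2-2\varrho$. If $e\geq\zeta$, then $e'=0$ and this is clear.

If $e<\zeta$, then $10\varrho\geq3e+2\zeta$, which says that $(N\eps^{\gamma/2})^{-1/2}\leq\eps^{e'}$. In this case we also have
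\[
e'=\min\Big\{\frac{e+\zeta}2,\frac{\zeta-e}{10}\Big\},\qquad\sigma_0\leq\eps^{(2+\eta)/(11+4\eta+2e)}.
\]
If $e\leq0$, the last exponent is at least $2/11$, while $e'\leq1/6$. If $0<e<\zeta$, it is at least $2/13$, while $e'\leq1/10$. So $\sigma_0\leq\eps^{e'}$, and (\ref{cond}) holds.

Let $K$ be a compactly supported Lipschitz kernel on $\R^d$ with integral one, whose moments of positive order less than $r$ vanish. Put $h=\eps^{1/r}$ and $\omega(x)=h^{-d}K((w-W(x))/h)$, with $\omega=1$ if $d=0$. This is a weight, because $f_W\leq M$ and $f\geq1/M$. With $F(u_0,u_1):=u_0\Phi(u_1/u_0)$,
\[
\int\omega F(u)=T_\psi(w)+O(\eps).
\]
By Taylor's theorem and (\ref{slack}),
\begin{equation}\label{taylor}
\int\omega F(u)=\sum_{k=0}^{\bar k}\frac1{k!}\int\omega F^{(k)}(\widehat u)[\Delta,\dots,\Delta]+O(\eps).
\end{equation}
Since $F$ is homogeneous of degree one, the terms $k=0,1$ add up to the expectation of
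\[
\omega(X_t)\nabla F(\widehat u(X_t))^\top V_t .
\]
Its mean over fold $1$ has variance $O(1/(NH))=O(\eps^2)$. Estimate the other terms by Lemma \ref{multi}, with weights equal to $\omega$ times partial derivatives of $F$ at $\widehat u$. Set the estimator to zero if it is undefined. For each $(\psi,w)$, the result is within $C\eps(\log n)^{\bar k+2}$ of $\int\omega F(u)$ with probability at least $3/4$.

For uniformity, apply this construction on $\lceil C_2\log n\rceil$ stretches of the sample whose lengths and gaps have order $n/\log n$. Take the median of the results. The stretches may be treated as independent, outside one event of vanishing probability. By Hoeffding's inequality, the median fails to meet the error bound with probability at most $n^{-C_2/8}$.

The map $(\varphi,W,w)\mapsto\int\omega F(u)$ is Lipschitz in the sup norm, with a constant that is polynomial in $n$. It therefore varies by at most $1/n$ between any point and the nearest point of a net of polynomial size. Use the estimator at that nearest point. A union bound with large $C_2$ completes the proof. \qed

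\pf{Corollary \ref{ratio}}
Estimate $f_W$ by Theorem \ref{upper} with $\Phi\equiv1$, and take the ratio. \qed

\pf{Theorem \ref{lower}}
We first reduce the problem to Poisson samples. Let $P$ be a law for $(Y,X,\lambda)$, where $\lambda\in\{1,\lambda_0,\lambda_1\}$ is a label and $\lambda_i\geq1$. Suppose that
\begin{equation}\label{budget}
P(\lambda=\lambda_i)\leq3\lambda_i^{-b}\quad(i=0,1),\qquad P(\lambda=1)\to1 .
\end{equation}
Consider the following independence Metropolis chain. At each date, draw a proposal from the law proportional to $\lambda^{-1}P$. Accept it with probability $\min(1,\lambda^*/\lambda)$, where $\lambda^*$ is its label and $\lambda$ is the current label. The chain is reversible for $P$, and we start it from $P$.

Run two copies from independent initial states, with common proposals and common uniform variables. When the copy with the larger label accepts, both accept and they merge. Until then that copy does not move, and its label remains the larger one. Hence
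\[
\beta_t\leq2\E_P(1-1/\lambda)^t\leq6\sum_i\lambda_i^{-b}\exp(-t/\lambda_i)\lesssim t^{-b}.
\]
With probability tending to one, the label at date $0$ is $1$ and the first proposal is accepted. The sample is then a known randomized function of $n$ proposals. These can be drawn from a Poisson process with intensity $4n\lambda^{-1}P$, which has at least $n$ points with probability tending to one.

By Le Cam's method, it suffices to find two priors on $P$ with three properties. They satisfy (\ref{budget}) and the smoothness conditions with probability tending to one. Their targets differ by a multiple of $d_n$. The resulting mixtures of Poisson processes have small $\chi^2$ divergence.

Let $\eps:=(c_1/n)^{1/\kappa}$, with $c_1$ small, and let $h:=\eps^{1/r}$. The constants below do not depend on $c_1$. Let $\Omega(x):=\Omega_0((W(x)-w_0)/h)$, where $\Omega_0$ is a smooth bump with values in $[0,1]$ and $\Omega_0(0)=1$. If $d=0$, let $\Omega\equiv1$.

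In each case below, $X$ is uniform and $S$ is a set that contains the support of $\Omega$, with $H:=|S|\asymp\eps^{d/r}$. We put $\lambda_0=H^{-1/b}$ and give the label $1$ to all points outside $S$. Then $N:=n/\lambda_0\asymp c_1\eps^{-(2+d/r+\varrho)}$.

\smallskip\noindent\emph{Case 1: $\varrho=0$.}
Give the label $\lambda_0$ to $S$, and compare $g=1/2$ with $g=1/2+\eps\Omega$. Both are admissible, since $r\geq s$ if $d\geq1$. The targets differ by at least $\eps$. The divergence is at most $\exp(CNH\eps^2)-1=O(c_1)$.

\smallskip
In the remaining cases $\varrho>0$. Put $\sigma:=\eps^{1/2}$. Choose $\delta\asymp\sigma^{1/s}$ with $1/\delta$ a multiple of $2^d$, and with $\delta\leq h$ if $d\geq1$. This is possible because $r\geq2s$ in that case.

Partition the last $p-d$ coordinates into cubes of side $\delta$. Split these cubes into $2^d$ equal groups, indexed by $\iota\in\{0,1/2\}^d$. Over a cube of group $\iota$, partition the first $d$ coordinates by the lattice $\delta(\mathbb Z^d+\iota)$. This gives cells $Q$ of volume $v=\delta^p$. Let $S$ be the union of the cells that meet the support of $\Omega$.

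Let $\phi$ be a smooth function of period one that vanishes near the integers and satisfies $\phi(t)^2+\phi(t+1/2)^2=1$. For a cell $Q$ with lower corner $x^Q$, put $\phi_Q(x):=1_Q(x)\prod_{i\leq p}\phi((x_i-x^Q_i)/\delta)$. We compare $g=0$ with
\[
g=\sigma\,\Omega\sum_Q\xi_Q\phi_Q,
\]
where the $\xi_Q$ are independent fair signs. Then $\|g\|_{\infty,s}\lesssim1$. Because the lattices are staggered, for every choice of signs
\[
T_\psi(w)=2^{-p}\eps\,\Omega_0((w-w_0)/h)^2,
\]
which is $2^{-p}\eps$ if $d=0$. This function is bounded in $C^r$, and the targets differ by $2^{-p}\eps$. Putting $\nu_0:=4Nv$, we have
\begin{equation}\label{counts}
\nu_0\asymp c_1\eps^{e/2-\varrho},\qquad\#\{Q\subset S\}=H/v\asymp\eps^{-2-e/2}.
\end{equation}

We need one computation. Suppose a cell holds a Poisson$(\mu)$ number of uniform points. Each point carries a sign with mean $\xi\,t(x)$, where $|t|\leq\bar t$ and $\xi$ is a common fair sign. The likelihood ratio against independent fair signs is $L=\E_\xi\prod_i(1+\xi Y_it(X_i))$. Products of distinct sets of signs are orthogonal, so
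\begin{equation}\label{cosh}
\E(L-1)^2\leq\cosh(\mu\bar t^2)-1 .
\end{equation}

\smallskip\noindent\emph{Case 2: $\varrho>0$ and $b\geq2$.}
Here $\varrho=e/4$. Give the label $\lambda_0$ to $S$. The cells are independent. By (\ref{counts}) and (\ref{cosh}), their divergences add up to at most $C(H/v)\nu_0^2\sigma^4=O(c_1^2)$. So the total divergence is $O(c_1^2)$.

\smallskip\noindent\emph{Case 3: $\varrho>0$ and $1<b<2$.}
Here $e>-2\zeta/3$. Put
\[
\tau:=\tfrac12\eps^{(\zeta-e)_+/10}\geq\tfrac12\eps^{1/6},\qquad\pi:=\sigma/\tau,\qquad\lambda_1:=(\sigma H)^{-1/b}.
\]
Under both priors, declare each cell of $S$ \emph{heavy} with probability $\pi$, independently. Set $u_Q=\tau$ for heavy cells and $u_Q=\sigma$ for the others.

Given $X=x\in Q$, the label is $\lambda_1$ with probability $u_Q$, and then $Y$ has mean $g(x)/u_Q\in[-1,1]$. Otherwise the label is $\lambda_0$ and $Y$ is a fair sign. Thus $\E[Y|X]=g(X)$. The expected number of heavy cells, $\pi H/v$, tends to infinity. So with prior probability tending to one, $P(\lambda=\lambda_1)\leq3\sigma H$ and (\ref{budget}) holds.

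Put $\nu_1:=4nv/\lambda_1=\nu_0\sigma^{1/b}$. In a cell, the numbers of points with labels $\lambda_0$ and $\lambda_1$ are independent Poisson variables with means $\nu_0(1-u_Q)$ and $\nu_1u_Q$. By (\ref{counts}),
\[
\nu_0\tau^2\lesssim1,\qquad\nu_1\tau\lesssim\sigma^{1/b}/\tau\lesssim1 .
\]
Let $p_\sigma$ and $p_\tau$ be the densities of the data in an ordinary and a heavy cell when $g=0$. Let $L_\sigma$ and $L_\tau$ be the corresponding likelihood ratios of the alternative. The null mixture has density at least $\pi p_\tau$. So the divergence in one cell is at most
\begin{equation}\label{chi}
\frac2\pi\int\frac{p_\sigma^2}{p_\tau}(L_\sigma-1)^2+2\pi\int p_\tau(L_\tau-1)^2 .
\end{equation}

Poisson mass functions satisfy
\[
\mathrm{Poi}(\mu)^2/\mathrm{Poi}(\mu')=\exp\{(\mu-\mu')^2/\mu'\}\,\mathrm{Poi}(\mu^2/\mu').
\]
Hence $p_\sigma^2/p_\tau$ has total mass at most $\exp(2\nu_0\tau^2+\nu_1\tau)\lesssim1$. After normalization, it gives a Poisson$(\nu_1\sigma^2/\tau)$ number of points with label $\lambda_1$, with uniform positions and fair signs. Apply (\ref{cosh}) with $\bar t=1$ in the first integral of (\ref{chi}), and with $\bar t=\sigma/\tau$ in the second. Both integrals are $O(\nu_1^2\sigma^4/\tau^2)$.

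So (\ref{chi}) is $O(\nu_1^2\sigma^3/\tau)$. Its sum over the cells has order
\[
\frac Hv\,\frac{\nu_0^2\sigma^{3+2/b}}\tau\asymp\frac{c_1^2\,\eps^{(e+\zeta)/2-2\varrho}}\tau=2c_1^2,
\]
because $(e+\zeta)/2-2\varrho=(\zeta-e)_+/10$. The total divergence is again $O(c_1^2)$. Taking $c_1$ small completes the proof. \qed

\pf{Theorem \ref{rootn}}
Note that $\gamma_b=4-2\zeta/3$. Part (ii) is Theorem \ref{lower} with $d=0$ and $\varrho>0$.

In part (i), $e<0$ and $3e+2\zeta<0$. Take $H=1$ and $\eps=n^{-1/(2+\varrho')}$. The identities (\ref{arith}) hold with $\eta=0$ and with $\varrho'$ in place of $\varrho$. At $\varrho'=0$, all the inequalities between exponents that give (\ref{cond}) are strict, the first one because $c_0>0$. So (\ref{cond}) also holds for some $\varrho'<0$. The terms $k\geq2$ in (\ref{taylor}) can therefore be estimated with an error polynomially smaller than $n^{-1/2}$, and the remainder is equally small.

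Use only the first $n_1=\lfloor n/\log n\rfloor$ observations for the pilot and these terms. Their error is still $o_\Pp(n^{-1/2})$. Estimate the terms $k=0,1$ by the mean of $\nabla F(\widehat u(X_t))^\top V_t$ over $t>2n_1$. This stretch may be treated as independent of the pilot. By Lemma \ref{block}(i), replacing $\widehat u$ by $u$ changes the centered mean by $o_\Pp(n^{-1/2})$.

Finally, $\nabla F(u(X_t))^\top V_t=\xi_t+\vartheta$, and the first $2n_1$ values of $\xi_t$ are negligible. The central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov, 1962) gives the limit, which may be degenerate. \qed

\pf{Theorem \ref{ES}}
Since $\Pp(L_{a,t}>c_a(X_t)|X_t)=\alpha$, we have $CES_{a,\theta}(w)=\E[ES_a(X_t)|\theta^\top X_t=w]$, where
\[
ES_a(x):=\min_y\{y+G_a(y,x)/\alpha\}
\]
and the minimum is attained at $c_a(x)$ (Rockafellar and Uryasev, 2000). By Markov's inequality, $|c_a(x)|\leq C_3-1$ for a constant $C_3$. We approximate $ES_a$ by a smooth function of a few regressions.

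Put $A:=n^{\epsilon'}$, with $\epsilon'>0$ small, and fix an integer $l\geq\max(3,1/\epsilon')$. For integers $|i|\leq(C_3+1)A$, let
\[
\varphi_i(Z_t):=A^{-1}\big(\min(L_{a,t},A)-i/A\big)_+ .
\]
These variables are uniformly bounded. Their regressions $g_i=A^{-1}\{G_a(i/A,\cdot)-G_a(A,\cdot)\}$ are bounded in $C^s$. By the moment condition, $G_a(A,\cdot)\lesssim A^{-l}$.

Take a smooth compactly supported function $\phi$ such that $\sum_iP(i)\phi(y-i)=P(y)$ for all polynomials $P$ of degree less than $l$. One is obtained by gluing Lagrange interpolants with a smooth partition of unity. Define
\[
I_v(y):=A\sum_iv_i\phi(Ay-i),\qquad\Phi(v):=\min_{|y|\leq C_3}\{y+I_v(y)/\alpha\}.
\]
Since $G_a$ is Lipschitz in $y$, the difference $I_{g(x)}-G_a(\cdot,x)$ is $O(1/A)$ on $[-C_3,C_3]$. Within $1/(2M)$ of $c_a(x)$, its derivative of order $i\leq2$ is $O(A^{i-l})$. Changing $v$ by at most $A^{-4}$ in the maximum norm changes $I_v$ and its first two derivatives by $O(1/A)$.

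By convexity and Assumption \ref{es}(ii), the function $y+G_a(y,x)/\alpha$ exceeds its minimum by a constant outside that neighbourhood. So, for $v$ within $A^{-4}$ of $g(x)$, the minimizer that defines $\Phi(v)$ is unique and interior, and the second derivative there is bounded away from zero. The implicit function theorem shows that $\Phi$ is smooth on this set. Its derivatives up to order $\bar k+1$ are $O(A^{C_4})$, where $C_4$ depends only on $\bar k$. Also $|\Phi(g(x))-ES_a(x)|\lesssim A^{-l}\leq1/n$.

Now repeat the proof of Theorem \ref{upper}. There are $O(A)$ coordinates. For small $\epsilon'$, the pilot fails with probability $O(A\sigma_0)\to0$, and otherwise its error is $O(\sigma_0)=o(A^{-4})$. The number and size of the coefficients in (\ref{taylor}), and the remainder, grow by at most a factor $O(A^{C_5})$, with $C_5$ independent of $\epsilon'$. The net argument applies because $ES_a(x)$ is Lipschitz in $a$, uniformly in $x$. We thus estimate $CES_{a,\theta}f_\theta$ at the rate $A^{C_5}d_n(\log n)^C$. Choose $\epsilon'<\epsilon/C_5$ and divide by the estimator of $f_\theta$.

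For the lower bound, put $y_0:=1-\alpha$. Choose a smooth function $G_1$, compactly supported in $(0,1)$, such that $|G_1''|\leq1$ and $G_1(y)=c_2(y-y_0)$ for $|y-y_0|\leq2c_2$. This is possible for small $c_2>0$.

Take the processes in the proof of Theorem \ref{lower}, and denote their signs by $Y_t^0$. Given the process, draw the losses independently from the densities $1+Y^0_tG_1''$ on $[0,1]$. This adds no information and does not increase the mixing coefficients. For $y\in[0,1]$ we get $G_a(y,x)=(1-y)^2/2+g(x)G_1(y)$. Hence
\[
c_a(x)=y_0-c_2g(x),\qquad ES_a(x)=1-\frac\alpha2-\frac{c_2^2}{2\alpha}\,g(x)^2 .
\]
The conditional density equals one near $c_a(x)$, and $CES_{a,\theta}$ is a fixed nonconstant affine function of the target in Theorem \ref{lower}. So Assumption \ref{es} holds, and the lower bound follows. \qed

\end{document}
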